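# On the pricing complexity of block decomposition methods with column generation: a square-root law for congestion costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the minimization of a separable congestion function of the sum of $L$ nonnegative vectors of $\mathbb R^m$. Each vector ranges over a compact convex set that is accessible only through a pricing (linear minimization) oracle. The link costs are assumed convex and strictly increasing, with elasticity at most $p$. We define a randomized block decomposition method that attains relative objective error $\varepsilon$, with high probability, after $\tilde O(L+m+p\sqrt{mL/\varepsilon})$ pricing calls. The remaining data enter only through the logarithm of an initial approximation ratio. Only pricing calls are counted; the master step requires integrals of log-concave densities. The bound also holds for approximate oracles, with the correspondingly scaled benchmark. For fixed $p$ and adversarial oracles with a fixed approximation ratio greater than one, it is optimal among column generation methods, up to logarithmic factors, when $L\ge m$ and $\sqrt{m\log L}/L\le\varepsilon\le c\,m/L$ for a constant $c>0$. For exact oracles we prove a weaker polynomial lower bound.

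*Keywords:* Nonlinear programming; Block coordinate descent methods; Column generation; Oracle complexity; Network equilibrium

## 1. Introduction

We study the problem

$$
\min_x\; f(x)=\varphi\Big(\sum_{h=1}^L x_{(h)}\Big),\qquad \text{s.t.}\quad x\in\mathcal F=\mathcal F_1\times\cdots\times\mathcal F_L, \tag{1}
$$

where the sets $\mathcal F_h\subset\mathbb R^m_+$ are nonempty, compact and convex, and

$$
\varphi(v)=\sum_{a=1}^m\varphi_a(v_a),\qquad \varphi_a(t)=\int_0^t c_a(s)\,ds .
$$

The main example is network equilibrium. There $c_a$ is the cost of link $a$, and $\mathcal F_h$ is the set of link flows of one origin, or of one origin/destination pair. The vertices of $\mathcal F_h$ are too many to list. They are generated by *pricing calls*, that is, by minimizing linear functions over $\mathcal F_h$ with a shortest path algorithm.

Motivated by this example, Cassioli, Di Lorenzo and Sciandrone [7] introduced a framework that selects one block at a time, replaces its feasible set by a restriction, and solves the subproblem inexactly. Their theory concerns limit points. It leaves open how many columns must be generated to reach a given accuracy, and this is the question addressed here.

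The known answers are of three types. Block Frank–Wolfe methods need $O(1/\varepsilon)$ sweeps of $L$ calls [1,5,16]; see [12] for traffic assignment. The constant is a curvature parameter, which one link of small capacity can make arbitrarily large. The linear rates of active-set variants [4] also depend on the conditioning of the instance. Multiplicative weight methods avoid such parameters. For the related problem of minimizing the maximum load they use $\tilde O((L+m)/\varepsilon^2)$ calls [2,21], which is optimal within restricted classes of algorithms [2,15]. Finally, cutting plane methods applied to the dual need $\tilde O(m)$ sweeps [6], hence $\tilde O(Lm)$ calls. The refinement in [9] gives the same count when every block can use every link.

Accelerated coordinate methods attain the order $\varepsilon^{-1/2}$, even without dependence on the data in the case of nonnegative least squares with nonnegative data [8]. However, they require proximal steps on the blocks. With a linear minimization oracle, no dimension-free bound improves on $1/\varepsilon$ [13].

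Under the assumptions of Section 2, we prove the following, where $\kappa=m/(L\varepsilon)$:

(i) relative error $\varepsilon$ can be attained with $\tilde O(L+m+p\sqrt{mL/\varepsilon})$ pricing calls, with no curvature, width or error bound constant;

(ii) with adversarial approximate pricing, $\Omega(\sqrt{mL/\varepsilon})$ calls, that is, $\Omega(\sqrt\kappa)$ sweeps, are necessary when $L\ge m$ and $\kappa$ lies between a constant and $\sqrt{m/\log L}$;

(iii) with exact pricing, $\Omega((\kappa/\log L)^{1/4})$ sweeps are necessary when $L\ge m$ and $\kappa$ lies between a constant multiple of $\log L$ and $m$.

To our knowledge, (i) is the first bound of order $\varepsilon^{-1/2}$ for (1) that uses pricing calls alone and is free of such constants. For large $L$ and $m$ it is below the cutting plane bound as long as $\varepsilon\gg p^2/(Lm)$.

The method keeps the columns of each block separately, as in disaggregate simplicial decomposition [17], and uses central prices, as in [10]. Our center is the mean of an annealed Gibbs distribution, an idea taken from the center of gravity method and from [14]. The new point is that the logarithm of the normalizing constant measures two kinds of progress at once. If many blocks can be improved, a random block is likely to give a cut that removes a constant fraction of the mass. If few can, their gaps are large relative to their costs, and reoptimizing one of them gives a large decrease. Balancing the two cases produces the square root. The second case rests on two moment inequalities, Propositions 4 and 5, which replace the curvature constant of a block by its mean cost.

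Section 2 defines the method and states its complexity. Section 3 studies the price distribution, and Section 4 proves the complexity bound. The lower bounds are in Section 5. Section 6 specializes the results to network assignment.

*Notation.* Inequalities between vectors are componentwise, and $e_a$ is the unit vector of link $a$. We write $t_+=\max\{t,0\}$. The symbol $\tilde O$ hides logarithmic factors; for our method they are displayed in Proposition 1.

## 2. A decomposition method with central prices

The first assumption concerns the link costs.

**Assumption 1.** There is $p\ge1$ such that every $c_a:[0,\infty)\to[0,\infty)$ is convex and strictly increasing, and $c_a(t)/t^p$ is nonincreasing for $t>0$.

This covers all nonconstant polynomials of degree at most $p$ with nonnegative coefficients. It implies $\varphi(tv)\le t^{p+1}\varphi(v)$ for $t\ge1$. The second assumption allows inexact pricing.

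**Assumption 2.** There is $\varrho\ge1$ such that, given $h$ and $w\in\mathbb R_+^m$, the oracle returns a column $y\in\mathcal F_h$ with $w^Ty\le\varrho\min_{z\in\mathcal F_h}w^Tz$. The answer may depend on the previous calls, but not on future random choices of the method.

As is usual for approximate block solvers [2,21], we compare with the scaled optimum

$$
f^\star=\min_{x\in\mathcal F}f(\varrho x).
$$

For exact pricing ($\varrho=1$) this is the optimal value of (1). Fix a minimizer $x^\star$, and put $y_h^\star=\varrho x^\star_{(h)}$ and $v^\star=\sum_hy_h^\star$. Then $\varphi(v^\star)=f^\star$, and every answer $y$ for block $h$ at prices $w$ satisfies

$$
w^Ty\le w^Ty_h^\star. \tag{2}
$$

**Definition 1.** Given a starting point $x^0\in\mathcal F$, the **restriction** $\mathcal G_h$ is the convex hull of $x^0_{(h)}$ and of the columns returned so far for block $h$. We set

$$
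S_h(w)=\min_{y\in\mathcal G_h}w^Ty,\qquad S=\sum_hS_h,\qquad U=\min\{f(x):x\in\mathcal G_1\times\cdots\times\mathcal G_L\}.
$$

For $t\ge c_a(0)$ let $\psi_a(t)=\max_{s\ge0}\{ts-\varphi_a(s)\}$, and let $\psi(w)=\sum_a\psi_a(w_a)$. The function $\psi_a$ is an increasing bijection onto $[0,\infty)$. Its derivative $\psi_a'=c_a^{-1}$ is concave and unbounded. Moreover,

$$
ts\le\psi_a(t)+\varphi_a(s),\quad\text{with equality if } t=c_a(s). \tag{3}
$$

Given $\tau>0$, let $\nu$ be the probability measure on $W=\prod_a(c_a(0),\infty)$ with density

$$
\prod_a\tau\psi_a'(w_a)\exp(-\tau\psi_a(w_a)).
$$

Under $\nu$, the variables $u_a=\psi_a(w_a)$ are independent and exponential with rate $\tau$. For a continuous function $H$ of at most linear growth, define

$$
J(H)=\log\int\exp(\tau H)\,d\nu .
$$

This is finite because $\psi$ is superlinear.

**Definition 2.** The **price distribution** is $d\pi=\exp(\tau S-J(S))\,d\nu$. With $\mathbb E$ denoting expectation under $\pi$, we set

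$$
\bar w=\mathbb E\,w,\qquad \mu_h=\mathbb E\,S_h(w),\qquad \mu=\sum_h\mu_h .
$$

The **gain** of a column $y$ for block $h$ is $\mu_h-\bar w^Ty$.

The method receives $x^0$, a tolerance $\varepsilon\in(0,1]$, a failure probability $\delta\in(0,1)$, and a number $\ell$ with $0<\ell\le\min\{f^\star,f(x^0)\}$. Its parameters are

$$
R=\frac{f(x^0)}{\ell},\qquad N=L+m+p\sqrt{\frac{mL}\varepsilon},\qquad \Lambda=20+\log\Big(1+\frac p\varepsilon\Big),\qquad K=\Big\lceil\log_2\frac{2R}\varepsilon\Big\rceil,
$$

$$
k=\big\lceil500N\Lambda\,(1+\log(K/\delta))\big\rceil,\qquad M=k+\lceil5m\Lambda\rceil+1 .
$$

In Algorithm 1, the quantities $U,\bar w,\mu_h,\mu$ always refer to the current restrictions and the current $\tau$. We have $\mu>0$, since otherwise $0\in\mathcal F$ and $f^\star=0$.

```
Algorithm 1: Central Price Decomposition (CPD)
G_h ← {x⁰_(h)} for all h;  Δ ← f(x⁰);
while Δ > (ε/2) max{U, ℓ} do                          (a phase)
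    Δ ← Δ/2;  τ ← 2m/Δ;
    loop, leaving as soon as the phase has made M pricing calls
        draw h with probability 1/(2L) + μ_h/(2μ);
        repeat                                        (a visit to h)
            price block h at w̄, obtaining y;
            γ ← μ_h − w̄ᵀy;
            add y to G_h;
        until γ ≤ 1/τ;
    end
end
return a minimizer of f over G_1 × ... × G_L
```

A visit is an inexact minimization of $J(S)$ with respect to one block. We can now state the main result.

**Proposition 1.** *Suppose that Assumptions 1 and 2 hold. Then CPD makes at most*

$$
KM=O\left(\Big(L+m+p\sqrt{\frac{mL}{\varepsilon}}\Big)\log\frac{2p}\varepsilon\,\log\frac{2R}\varepsilon\,\log\frac{2K}\delta\right)
$$

*pricing calls, where the implied constant is absolute. With probability at least $1-\delta$, it returns $x\in\mathcal F$ such that $f(x)\le(1+\varepsilon)f^\star$.*

## 3. Properties of the price distribution

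We use two classical results [22]. By Prékopa's theorem, integrating a log-concave function over some of its variables gives a log-concave function of the others. By the Prékopa–Leindler inequality, if nonnegative measurable functions satisfy $H(\frac{w+w'}2)^2\ge F(w)G(w')$ for all $w,w'$, then $(\int H)^2\ge\int F\int G$.

The distribution $\pi$ is log-concave in two coordinate systems. In the variables $w$, its density has the form

$$
\pi(w)=\exp(-\tau\psi(w)-V(w)),\qquad V\text{ convex}, \tag{4}
$$

because $S$ and $\log\psi'_a$ are concave. In the variables $u$, write $w_a(u)=\psi_a^{-1}(u_a)$. From (3) we get, for $t>0$ and $u_a>0$,

$$
t\,w_a(u)=\min_{z>0}\frac{u_a+\varphi_a(tz)}z. \tag{5}
$$

Thus $w_a(u)$ is concave. Since the columns are nonnegative, each $S_h(w(u))$ is concave too. The density of $u$ under $\pi$ is proportional to $\exp(\tau S(w(u))-\tau\sum_au_a)$.

### 3.1. The potential and the effect of one column

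We first compare $J(S)$ with the value of the restricted problem. The first inequality in (7) is a version of the annealing estimate of [14].

**Proposition 2.** *For every $\theta>0$,*

$$
\tau U\le J(S)\le\tau(1+\theta)^pU+m\log(1+1/\theta). \tag{6}
$$

*Furthermore,*

$$
\mu-\mathbb E\,\psi\ge U-m/\tau,\qquad \mu\le p\,(3U+m/\tau). \tag{7}
$$

**Proof.** Let $v^\circ$ be the total load of a solution of the restricted problem, and let $w^\circ_a=c_a(v_a^\circ)$. The optimality conditions give $S(w^\circ)=(w^\circ)^Tv^\circ$, so that $S(w^\circ)-\psi(w^\circ)=U$. The function $S$ is nondecreasing, and $\nu\{w\ge w^\circ\}=\exp(-\tau\psi(w^\circ))$. This proves the lower bound in (6).

By (3), for all $w\in W$ and $\theta\ge0$,

$$
(1+\theta)S(w)\le(1+\theta)w^Tv^\circ\le\psi(w)+(1+\theta)^{p+1}U. \tag{8}
$$

The upper bound in (6) follows, because $\int\exp(\tau\psi/(1+\theta))\,d\nu=(1+1/\theta)^m$.

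The function $Y(u)=\tau(U+\sum_au_a-S(w(u)))$ is convex on $\mathbb R^m_+$ and vanishes at the point $u^\circ$ corresponding to $w^\circ$. For $s\in(0,1)$ we have $Y(u^\circ+s(u-u^\circ))\le sY(u)$. A change of variables gives $\int\exp(-Y)\,du\ge s^m\int\exp(-sY)\,du$. By Jensen's inequality,

$$
1\ge s^m\,\mathbb E\exp((1-s)Y)\ge s^m\exp((1-s)\mathbb E\,Y).
$$

Letting $s\to1$ we obtain $\mathbb E\,Y\le m$, which is the first inequality in (7). Finally, (8) with $\theta=1/p$ gives

$$
(1+1/p)\mu\le\mathbb E\,\psi+4U\le\mu+3U+m/\tau. \qquad\square
$$

The next result is Grünbaum's argument [11,18], applied to a concave function.

**Proposition 3.** *Adding a column of gain $\gamma>0$ decreases $J(S)$ by at least $\frac15\min\{\tau\gamma,1\}$.*

**Proof.** The function $X(w)=S_h(w)-w^Ty$ is concave and has mean $\gamma$. By (4) and Prékopa's theorem, $G(t)=\pi\{X\ge t\}$ is log-concave. We have $\pi\{G(X)\le s\}\le s$ for $s\in[0,1]$. Hence Jensen's inequality gives

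$$
\log G(\gamma)\ge\mathbb E\log G(X)\ge\int_0^1\log s\,ds=-1 .
$$

Adding $y$ replaces $S$ by $S-X_+$. The decrease is therefore

$$
-\log\mathbb E\exp(-\tau X_+)\ge\exp(-1)\,(1-\exp(-\tau\gamma))\ge\tfrac15\min\{\tau\gamma,1\}. \qquad\square
$$

### 3.2. Two moment inequalities

We now bound the effect of removing a fraction of a block, and of inserting a fraction of $y_h^\star$. Neither bound involves the size of the stored columns.

**Proposition 4.** *For $0<\beta<1$,*

$$
\log\mathbb E\exp(-\tau\beta S_h)\le-\tau\mu_h\,(\beta-p\beta^2/2).
$$

**Proof.** Put $s=t^{p+1}$. The derivative of $\varphi_a(tz)$ with respect to $s$ is $z\,c_a(tz)/((p+1)t^p)$, which is nonincreasing by Assumption 1. By (5), $t\,w_a(u)$ is then jointly concave in $(s,u)$, and so is $tS_h(w(u))=S_h(t\,w(u))$.

Let $F(t)=J(S+(t-1)S_h)$. Prékopa's theorem, applied in the variables $u$, shows that $F$ is concave as a function of $s$. Since $F'(1)=\tau\mu_h$, we get

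$$
\log\mathbb E\exp(-\tau\beta S_h)=F(1-\beta)-F(1)\le\tau\mu_h\frac{(1-\beta)^{p+1}-1}{p+1}.
$$

As $p\ge1$, the last fraction is at most $-\beta+p\beta^2/2$. $\square$

For the links with $v_a^\star>0$, define

$$
\omega_a(w)=\frac{\psi_a(w_a)+\varphi_a(v_a^\star)}{v_a^\star},\qquad\text{and let}\qquad b_h=\sum_{a:\,v^\star_a>0}y^\star_{h,a}\,\mathbb E\,\omega_a .
$$

By (3) we have $\omega_a(w)\ge w_a$. Since $\sum_hy_h^\star=v^\star$, it follows that

$$
\bar w^Ty_h^\star\le b_h,\qquad \sum_hb_h\le\mathbb E\,\psi+f^\star. \tag{9}
$$

The use of the Prékopa–Leindler inequality in the next proof follows Maurey [19]; see also [3].

**Proposition 5.** *For $0<\beta<1/(2p)$,*

$$
\log\mathbb E\exp(\tau\beta\,w^Ty_h^\star)\le\frac{\tau\beta\,b_h}{1-2p\beta}.
$$

**Proof.** Fix $w\in W$ and a link with $v_a^\star>0$. Let $\tilde\omega_a=\omega_a(w)/(1-2p\beta)$, and define

$$
B_a(s)=\psi_a(w_a)+\psi_a(s)-2\psi_a\Big(\frac{w_a+s}2\Big)\ge0 .
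$$

For $c_a(0)<t\le s$, Assumption 1 gives

$$
\psi_a'(t)\le\psi_a'(s)\,(t/s)^{1/p}\le\psi_a'(s)\Big(1-\frac{s-t}{ps}\Big).
$$

Let $s\ge\tilde\omega_a$ and take $t=(w_a+s)/2$. Using convexity and then (3), we obtain

$$
B_a'(s)\ge\frac{\psi_a'(s)(s-w_a)}{2ps}\ge\frac{\psi_a(s)-\psi_a(w_a)}{2ps}\ge\frac{v_a^\star(s-\omega_a(w))}{2ps}\ge\beta v_a^\star .
$$

Since $0\le y_{h,a}^\star\le v_a^\star$, for every $s>c_a(0)$ we have

$$
B_a(s)\ge\beta v_a^\star(s-\tilde\omega_a)_+\ge\beta y^\star_{h,a}(s-\tilde\omega_a).
$$

Put $Z(w)=\tau\beta\sum_{a:\,v_a^\star>0}y^\star_{h,a}\tilde\omega_a$. Summing over the links and using (4), we find that for all $w,w'\in W$,

$$
\pi\Big(\frac{w+w'}2\Big)^2\ge\pi(w)\exp(-Z(w))\cdot\pi(w')\exp(\tau\beta\,w'^Ty_h^\star).
$$

The Prékopa–Leindler inequality yields $\mathbb E\exp(-Z)\cdot\mathbb E\exp(\tau\beta w^Ty_h^\star)\le1$. The claim follows from $\mathbb E\exp(-Z)\ge\exp(-\mathbb E Z)$. $\square$

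## 4. Complexity of the method

### 4.1. The decrease obtained in one visit

If the oracle is randomized, we condition on its random choices. Consider the state just before a block is drawn. Let $d_h\ge0$ be the decrease of $J(S)$ that an uninterrupted visit to $h$ would produce. Such a visit is finite, because $J(S)\ge0$ and each call but the last decreases $J(S)$ by at least $1/5$.

Set $g_h=\mu_h-b_h$. By (7) and (9),

$$
\sum_hg_h\ge U-f^\star-m/\tau. \tag{10}
$$

**Proposition 6.** *For every $h$ and every $\alpha\in(0,1/(8p)]$,*

$$
g_h\le d_h\,\min\Big\{\frac5\tau+5\mu_h,\ \ \frac2{\tau\alpha}+45p\alpha\mu_h\Big\}. \tag{11}
$$

**Proof.** We may assume $g_h>0$. By (2) and (9), the first column of the visit has gain at least $g_h$. If $\tau g_h<1$, Proposition 3 gives $g_h\le5d_h/\tau$, and (11) follows.

Suppose then that $\tau g_h\ge1$, so that $5d_h\ge1$. The first bound holds because $g_h\le\mu_h\le5d_h\mu_h$.

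For the second bound, let primes denote the quantities at the last call of the visit, before its column is added. We compare $S'$ with

$$
H(w)=S(w)+\alpha\,(w^Ty_h^\star-S_h(w)).
$$

Only block $h$ has changed and $S_h'\le S_h$, so $H-S'\ge\alpha(w^Ty_h^\star-S_h')$. The stopping test and (2) give $\mu_h'-(\bar w')^Ty_h^\star\le1/\tau$. By Jensen's inequality under $\pi'$,

$$
J(H)-J(S')\ge\tau\,\mathbb E'(H-S')\ge-\alpha. \tag{12}
$$

Next we apply the Cauchy–Schwarz inequality under $\pi$, and Propositions 4 and 5 with $\beta=2\alpha$:

$$
J(H)-J(S)\le\frac{\tau\alpha b_h}{1-4p\alpha}-\tau\alpha\mu_h(1-p\alpha)\le\tau\alpha\,(-g_h+9p\alpha\mu_h). \tag{13}
$$

The last step uses $1/(1-4p\alpha)\le1+8p\alpha$ and $b_h\le\mu_h$. Since $d_h\ge J(S)-J(S')$, inequalities (12) and (13) imply

$$
g_h\le\frac{d_h}{\tau\alpha}+\frac1\tau+9p\alpha\mu_h .
$$

Multiplying the last two terms by $5d_h\ge1$, and using $5\le1/\alpha$, gives the second bound. $\square$

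### 4.2. Proof of Proposition 1

There are at most $K$ phases, each with $M$ calls. We show that, with probability at least $1-\delta$, the inequality $U\le f^\star+\Delta$ holds at every test of the while loop. It holds at the first test. At termination it gives $U-f^\star\le\frac\varepsilon2\max\{U,\ell\}$, and hence $U\le(1+\varepsilon)f^\star$.

Consider a phase entered with this inequality valid. Let $\Delta$ be the halved value, and let $U_0$ be the initial value of $U$. Then

$$
\tau(U_0-f^\star)\le4m,\qquad \tau U_0\le8m/\varepsilon. \tag{14}
$$

Call the phase *unfinished* while $U>f^\star+\Delta$. For the moment, ignore the limit of $M$ calls.

*Total decrease.* Take $\theta=\varepsilon/p$ in (6), so that $(1+\theta)^p\le1+2\varepsilon$. By (14), initially $J(S)\le\tau f^\star+m\Lambda$. While the phase is unfinished, $J(S)\ge\tau U>\tau f^\star$. So the total decrease is less than $m\Lambda$ as long as the phase is unfinished.

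*Expected decrease.* Suppose the phase is unfinished, and let $\bar d$ be the mean of $d_h$ over the next draw. The sampling rule gives

$$
\sum_hd_h\le2L\bar d,\qquad \sum_h\mu_hd_h\le2\mu\bar d .
$$

By (10) we have $\tau\sum_hg_h\ge m$. By (7) and (14) we have $\tau\mu\le25pm/\varepsilon$. Summing (11) over $h$, we get

$$
m\le\bar d\,\min\Big\{10L+\frac{250\,pm}\varepsilon,\ \ \frac{4L}\alpha+\frac{2250\,p^2\alpha m}\varepsilon\Big\}.
$$

If $L>m/\varepsilon$, the first expression is at most $250N$. Otherwise we choose $\alpha=\sqrt{L\varepsilon/m}/(24p)$, and the second is at most $190p\sqrt{mL/\varepsilon}$. In both cases $\bar d\ge m/(250N)$.

The mean of $\min\{d_h,m\Lambda\}$ satisfies the same bound. Indeed, if some $d_h$ exceeds $m\Lambda$, this mean is at least $m\Lambda/(2L)$.

*Number of visits.* Since $1-\exp(-t)\ge\frac12\min\{t,1\}$ for $t\ge0$, the mean of $\exp(-d_h/(m\Lambda))$ is at most $1-1/(500N\Lambda)$. Let $D_j$ be the total decrease in the first $j$ visits. Define $Y_j=\exp(-D_j/(m\Lambda))$ if the phase is unfinished after these visits, and $Y_j=0$ otherwise.

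By induction, the expected value of $Y_k$ is at most $\exp(-k/(500N\Lambda))$. Also, $Y_k\ge\exp(-1)$ whenever $Y_k\ne0$. Hence the phase is unfinished after $k$ visits with probability at most $\delta/K$.

*Number of calls.* Suppose the phase finishes within $k$ visits. Among the calls preceding the one that finishes it, at most $k$ end a visit. Each of the others decreases $J(S)$ by at least $1/5$, so there are at most $5m\Lambda$ of them. Thus $M$ calls suffice, and further calls cannot increase $U$. A union bound over the phases completes the proof. $\square$

## 5. Lower bounds

By a *column generation method* we mean any procedure, possibly randomized, that knows the costs, $\varrho$, $x^0$ and $\ell$, makes pricing calls adaptively, and returns a point of $\mathcal G_1\times\cdots\times\mathcal G_L$. Its computations between calls are unrestricted.

**Proposition 7.** *Let $p\ge1$, $\varrho\ge1$, $L\ge m\ge3$, and $\kappa=m/(L\varepsilon)\ge1$. There is $c>0$, depending only on $\varrho$, with the following property. Let $T$ be a positive integer such that*

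(a) $T\le c\min\{p\sqrt\kappa,\ (m/\log L)^{1/4}\}$ *if* $\varrho>1$;

(b) $T\le c\min\{(\kappa/\log L)^{1/4},\ (m/\log L)^{1/3}\}$ *if* $\varrho=1$.

*Then, for every column generation method making at most $LT/1000$ calls, there are an instance and an oracle satisfying Assumptions 1 and 2, with $R\le4^{p+1}$, for which the output satisfies $f(x)>(1+\varepsilon)f^\star$ with probability at least $4/5$.*

Fix $p$ and $\varrho>1$, and let $L\ge m$. Propositions 1 and 7 show that the optimal number of calls is $\sqrt{mL/\varepsilon}$, up to logarithmic factors, whenever

$$
\sqrt{m\log L}/L\le\varepsilon\le c'm/L,
$$

where $c'>0$ depends only on $\varrho$.

We prove Proposition 7 for a random instance; averaging then gives a fixed one. The instance contains chains of columns that are hard to discover out of order. Distributing a chain among the blocks is a standard device in lower bounds for finite sums [23].

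### 5.1. The instances

Let $r\ge1$ be an integer and let $0<\eta\le\min\{1/2,\,p/(8T)\}$; both are chosen below. Set

$$
q=\Big\lfloor\frac{m-1}{2rT}\Big\rfloor,\qquad n=qT,\qquad \theta=\frac\eta{4T}.
$$

Our choices will give $q\ge1$. Hence $q\ge m/(4rT)$ and $n\le(L-1)/2$.

There is a special link $0$, and there are $n$ disjoint *cells* $(i,j)$, with $1\le i\le q$ and $1\le j\le T$. Each cell consists of $r$ pairs of links. Any remaining links carry no load and are ignored. In each pair, an independent uniform sign declares one link *dear* and the other *cheap*. Let $\xi_{ij}^+$ equal $1/r$ on the dear links of cell $(i,j)$ and zero elsewhere. Define $\xi^-_{ij}$ likewise for the cheap links, and put $\xi^+_{i,T+1}=e_0$.

The *hidden columns* are

$$
z_{ij}=\theta e_0+\xi^-_{ij}+\xi^+_{i,j+1}.
$$

The cells of $z_{ij}$ are $(i,j)$ and, if $j<T$, also $(i,j+1)$. The hidden columns are assigned uniformly at random to distinct blocks among $1,\dots,L-1$. For $h<L$, let $\hat y_h$ be the hidden column of $h$ if it has one, and $2e_0$ otherwise. Let $\hat y_L=\sum_i\xi_{i1}^+$. We define

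$$
\mathcal F_h=\operatorname{conv}\big(\mathcal C\cup\{2e_0,\ 2e_0/\varrho,\ \hat y_h,\ \hat y_h/\varrho\}\big)\quad(h<L),\qquad \mathcal F_L=\operatorname{conv}\{\hat y_L,\ \hat y_L/\varrho\}.
$$

Here $\mathcal C$ is a nonrandom compact convex set of nonnegative *decoys*, each with coordinate sum at least $2$. For block $L$ the oracle always returns $\hat y_L$. For $h<L$ it will return $2e_0$, a decoy, or $\hat y_h$.

The load $\hat v=\sum_h\hat y_h$ is not random. It equals $1/r$ on the cell links, and $\hat v_0\ge L-1$. Its coordinate sum is

$$
A=2(L-1)+q+n\theta\le3L .
$$

We take $c_a(t)=(t/\hat v_a)^p$, so that $f^\star\le\varphi(\hat v)=A/(p+1)$.

The starting point is $x^0=(2e_0,\dots,2e_0,\hat y_L)$, whose load is at most $2\hat v$. The load of $x^0$, and that of $\varrho x$ for every $x\in\mathcal F$, has coordinate sum at least $A/2$. By Jensen's inequality we may take $\ell=2^{-p-1}\varphi(\hat v)$. Then $R\le4^{p+1}$.

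Let $w^\circ$ equal $1$ on link $0$, $1+\eta$ on the dear links, and $1-\eta$ on the cheap links.

**Proposition 8.** *Suppose that every returned decoy $y$ satisfies $(w^\circ)^Ty\ge2$, and that at most $q/4$ of the columns $z_{iT}$ are returned. If*

$$
48\,rT\le\eta p\kappa, \tag{15}
$$

*then the output satisfies $f(x)>(1+\varepsilon)f^\star$.*

**Proof.** At prices $w^\circ$, the column $z_{ij}$ costs $2+\theta$ for $j<T$ and $2+\theta-\eta$ for $j=T$. The column $\hat y_L$ costs $q(1+\eta)$. Since $n\theta=q\eta/4$, the load $v$ of the output satisfies

$$
(w^\circ)^Tv\ge2(L-1)+q(1+\eta)-q\eta/4=A+q\eta/2 .
$$

On a cell link, $\psi_a''(t)=t^{1/p-1}/(rp)\le2/(rp)$ for $t\ge1/2$. The first-order terms cancel in each pair, so

$$
\psi(w^\circ)-\psi(\mathbf 1)\le2n\eta^2/p\le q\eta/4 ,
$$

where $\mathbf 1$ is the vector of ones. By (3), $\varphi(\hat v)=A-\psi(\mathbf 1)$ and

$$
\varphi(v)\ge(w^\circ)^Tv-\psi(w^\circ)\ge\varphi(\hat v)+q\eta/4 .
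$$

Finally, $q\eta/(4\varphi(\hat v))>m\eta p/(48rTL)\ge\varepsilon$. $\square$

### 5.2. The discovery of hidden columns

Fix an integer $d\ge0$. We maintain a set of *exposed* cells, initially the cells $(i,1)$, and a set of *opened* hidden columns, initially empty. An unopened column with an exposed cell is called a *frontier* column.

At a call $(h,w)$, let $D$ consist of the $d$ links of lowest price in the unexposed cells, with ties broken by index. If fewer than $d$ such links remain, $D$ contains all of them. An unopened column is *tested* at this call if it is a frontier column or one of its cells meets $D$. If the hidden column of block $h$ is tested, it is opened and its cells become exposed.

Call an answering rule *discreet* if its answer to $(h,w)$ depends only on $h$, $w$, $D$, the signs in the exposed cells, and the hidden column of $h$ when that column has been opened. Under such a rule, the signs in the unexposed cells remain independent and uniform, conditionally on the past, the assignment, and the random choices of the method.

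**Proposition 9.** *Suppose that $dT\le q$, and that $Q\le LT/1000$ calls are answered by a discreet rule. Then, with probability at least $9/10$, at most $q/4$ of the columns $z_{iT}$ are opened.*

**Proof.** Fix a hidden column $z$. Condition on the signs, the random choices of the method, and the locations of the other hidden columns. The location of $z$ is then uniform on a set of at least $L/2$ blocks. Until $z$ is opened, the run coincides with the run in which $z$ is assigned to no block.

In the latter run, suppose that $s$ distinct possible locations are priced at calls that test $z$. Then $z$ is opened with probability at most $2s/L$. If $z$ lies in the $t$th of these locations, it is tested at least $t$ times. If it lies in none of them, it is tested at least $s$ times. So its expected number of tests is at least $s/2$, and

$$
\Pr\{z\text{ is opened}\}\le\frac4L\cdot(\text{expected number of tests of }z). \tag{16}
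$$

Call $z$ a *seed* if it is opened without being a frontier column. The same argument bounds the probability of this event, counting only the tests made before $z$ reaches the frontier. Each call makes at most $2d$ such tests. Hence the expected number of seeds is at most $8dQ/L\le0.008\,q$.

There are initially $q$ frontier columns. Opening a frontier column does not increase their number, and opening a seed increases it by at most two. By (16), the expected number of opened columns is at most

$$
\frac{4Q}L\,(2d+q+0.016\,q)\le0.016\,qT .
$$

If $z_{iT}$ is opened, then either chain $i$ contains a seed or all its $T$ columns are opened. The expected number of such chains is therefore at most $0.024\,q$. Markov's inequality completes the proof. $\square$

### 5.3. Proof of Proposition 7

We use Hoeffding's inequality: if $s$ has independent uniform signs as entries, then $\Pr\{b^Ts>\lambda\|b\|_2\}\le\exp(-\lambda^2/2)$. We take $c\le1$, so that $T\le L$ and $\log(10LT)=O(\log L)$.

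*(a) Approximate pricing.* Choose

$$
r=1,\qquad \eta=\min\Big\{\frac12,\ 1-\frac1\varrho,\ \frac p{8T}\Big\},\qquad d=\lceil128\,T^2\log(10LT)\rceil .
$$

For $c$ small enough, the bound on $T$ and $\kappa\ge1$ give (15) and $q\ge dT$. Let $\mathcal C$ be the convex hull of the points $\theta e_0+2e_a$ and $\varrho(\theta e_0+2e_a)$, where $a$ ranges over the cell links.

For $h<L$, the oracle first performs the opening step of Section 5.2. It then returns the cheapest of the following columns, with a fixed rule for ties:

- $2e_0$;
- the columns $\varrho(\theta e_0+2e_a)$;
- $y_D=\theta e_0+\frac2d\sum_{a\in D}e_a$, if $|D|=d$;
- the hidden column of $h$, if it has been opened.

This rule is discreet. To check Assumption 2, it suffices to show that the answer costs no more than an unopened hidden column $z_{ij}$ of block $h$. The cells of such a column are unexposed and do not meet $D$. Thus $|D|=d$, and every link in these cells has price at least the average price on $D$. If $j<T$, then $z_{ij}$ costs at least as much as $y_D$. If $j=T$, it costs at least as much as $\frac12(y_D+2e_0)$. So Assumption 2 holds.

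At prices $w^\circ$, each column $\varrho(\theta e_0+2e_a)$ costs at least $2\varrho(1-\eta)\ge2$. The column $y_D$ costs $2+\theta+2\eta X/d$, where, conditionally on the past, $X$ is a sum of at most $d$ independent uniform signs. (The two links of a pair contained in $D$ cancel.) This cost is below $2$ only if $X<-d/(8T)$, which has probability at most

$$
\exp(-d/(128T^2))\le1/(10LT).
$$

Hence, with probability at least $9/10$, all returned decoys cost at least $2$. Propositions 8 and 9 give the claim.

*(b) Exact pricing.* Choose

$$
\lambda^2=2\log(10LT),\qquad r=\lceil32\lambda^2T^2\rceil,\qquad \eta=\frac1{8T},\qquad d=0 .
$$

For $c$ small enough, (15) holds and $q\ge1$.

On a pair with sign $s$, the vectors $\xi^\pm$ have entries $(1\pm s)/(2r)$ and $(1\mp s)/(2r)$. So $z_{ij}$ is an affine function $z_{ij}(s)$ of the vector $s$ of the at most $2r$ signs in its cells. Let $\mathcal C$ be the convex hull of all the sets

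$$
\mathcal C_{ij}=\{z_{ij}(s):\ \|s\|_\infty\le1,\ \|s\|_2\le\lambda\}.
$$

These points are nonnegative and have coordinate sum $2+\theta$. At prices $w^\circ$, each costs at least $2+\theta-\eta\lambda\sqrt{2r}/r\ge2$.

For $h<L$, the exact oracle returns a minimizer over $\mathcal C\cup\{2e_0\}$, chosen by a fixed rule, unless the hidden column is strictly cheaper. In that case it returns the hidden column. We compare this oracle with the discreet rule that acts in the same way but ignores unopened columns.

The comparison uses an estimate from [20]. For every vector $b$, convex duality gives

$$
\max\{b^Ts:\|s\|_\infty\le1,\ \|s\|_2\le\lambda\}=\min_{b=b'+b''}\{\|b'\|_1+\lambda\|b''\|_2\}.
$$

Fix an optimal decomposition. For a sign vector $s$, the product $b^Ts$ can exceed this value only if $(b'')^Ts>\lambda\|b''\|_2$. For uniform signs, this has probability at most $1/(10LT)$.

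In the discreet run, a column $z_{ij}$ that remains unopened when its block is priced has only unexposed cells. It is therefore strictly cheaper than every point of $\mathcal C_{ij}$ with conditional probability at most $1/(10LT)$. So the two runs coincide with probability at least $9/10$. Propositions 8 and 9 again give the claim. $\square$

## 6. Application to network assignment problems

Consider a network with $m$ links and $L$ origins, and take one block per origin, as in the experiments of [7]. An exact pricing call is then one shortest path tree computation. Since the output is a convex combination of stored columns, it also provides path flows.

**Proposition 10.** *Consider a feasible traffic assignment problem with nonzero demand and costs $c_a(t)=\alpha_a+\beta_at^{p_a}$, where $\alpha_a,\beta_a>0$ and $1\le p_a\le p$. Let $R$ be the ratio between the objective value and the free-flow cost of the all-or-nothing assignment at free-flow times. Then, with probability at least $1-\delta$, a feasible flow with relative objective error at most $\varepsilon$ is obtained from*

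$$
\tilde O\big(m+p\sqrt{mL/\varepsilon}\big)
$$

*shortest path tree computations. The hidden factor is polylogarithmic in $p$, $R$, $1/\varepsilon$ and $1/\delta$.*

**Proof.** The costs satisfy Assumption 1. One sweep at the prices $\alpha_a$ gives the all-or-nothing assignment $x^0$ and its free-flow cost $\ell>0$. Since $\varphi(v)\ge\sum_a\alpha_av_a$, we have $\ell\le f^\star$. Every origin has an outgoing link, so $L\le m$. The result follows from Proposition 1 with $\varrho=1$. $\square$

These are results about pricing calls. The master step of CPD needs expectations under a log-concave density built from the stored columns. They require no pricing calls and can be estimated by sampling [18], but they are much more expensive than a gradient projection, and we make no claim about running time. The accuracy measure is the relative objective error, which differs from the relative gap reported in [7]. The lower bounds concern general factor sets known only through the oracle, not explicitly given networks. The optimal number of calls remains open for exact pricing, for $L<m$, and for tolerances below the range of Proposition 7.
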